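# Deterministic Near-Linear Attention in Four Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention assigns to each of $n$ queries an average of $n$ values, weighted by exponentials of query–key inner products. We compute it in four dimensions, deterministically, in $nL^{O(1)}$ word operations. Here the entries are $L$-bit rationals with $L\ge\log_2(n+2)$, the values lie in $[-1,1]$, and every output has additive error at most $2^{-L}$. For logarithmic-bit inputs the time is $n\operatorname{polylog}n$. The best published bounds we know are randomised: $\tilde O(n)$ in three dimensions and $\tilde O(n^{4/3})$ in four.

The algorithm covers all nearly maximising query–key pairs by disjoint rectangles, with each vector in $L^{O(1)}$ of them. Two projective changes of coordinates place planar shadows of the keys and queries on convex curves. Each vector then marks quantiles of its neighbours. A conflict between an additive identity and a product estimate shows that one round of marks settles half of the remaining pairs.

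## 1 Introduction

Given queries $q_i\in\mathbb R^4$, keys $k_j\in\mathbb R^4$ and values $v_j\in[-1,1]$, the outputs of softmax attention are

$$o_i=\frac{\sum_{j=1}^n e^{\langle q_i,k_j\rangle}v_j}{\sum_{j=1}^n e^{\langle q_i,k_j\rangle}},\qquad i=1,\dots,n.\tag{1}$$

Only keys whose scores are close to the row maximum matter, so the problem is governed by the convex hull of the keys. In three dimensions that hull has linearly many faces. In four it can have quadratically many. We show that the relevant pairs still have a description of near-linear size, and that it can be found in near-linear time.

A rational has *height* $L$ if its numerator and denominator have magnitude at most $2^L$. We use a RAM with $O(\log(nL))$-bit words.

**Theorem 1.1 (Four-dimensional attention).** *Let $L\ge\log_2(n+2)$ be an integer. Let $q_i,k_j\in\mathbb Q^4$ and $v_j\in[-1,1]$ have rational entries of height $L$. A deterministic algorithm returns $\hat o$ with $\max_i|\hat o_i-o_i|\le2^{-L}$ in $nL^{O(1)}$ word operations. The same holds with a causal mask, where both sums in (1) are restricted to $j\le i$.*

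Let $\alpha(d)$ be the optimal time exponent in dimension $d$ for logarithmic-bit inputs and error $n^{-10}$, as defined by Mausberg [6]. Theorem 1.1 gives

$$\alpha(4)=1.$$

Padding with zeros gives a deterministic $n\operatorname{polylog}n$ algorithm in three dimensions as well. Since the overhead is polynomial in $L$, the time remains near-linear for entries as large as $2^{\operatorname{polylog}n}$ and error as small as $2^{-\operatorname{polylog}n}$.

**Previous work.** Gupta, Huang, Saha, Xu and Ye [4] obtained time $\tilde O(n^{2-1/d})$ by truncating each row and summing monomials over the surviving keys. Mausberg [6] proved $\alpha(3)=1$ with a randomised $n2^{O(\sqrt{\log n})}$-time algorithm. Our numerical step comes from these two papers, and our treatment of causal masks uses the deferred maxima of [6].

Huang and Chen [5, Theorem 1.1] give a Las Vegas algorithm with expected time $\tilde O(n^{2-2/(\lfloor d/2\rfloor+1)})$ for fixed $d\ge2$, and a deterministic one in the plane. They also cover the significant pairs by disjoint blocks. Theorem 1.1 removes the randomness from their three-dimensional bound and lowers their four-dimensional exponent from $4/3$ to $1$.

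The closest geometric result is the recent near-linear algorithm for Euclidean minimum spanning trees in $\mathbb R^3$ [7]. It finds a closest red–blue pair in $O(n\log^{25}n)$ expected time, and its analysis also involves pairs of chains. After lifting, the closest-pair problem is a special four-dimensional maximisation with one answer. Attention asks for a weighted sum at every query, over arbitrary keys, with no pair counted twice. We use no result of [7].

Two tools below are known. Lemma 4.2 is a one-dimensional metric Ramsey theorem of the kind proved by Bartal, Linial, Mendel and Naor [2]. Section 5 uses the barycentric spanners of Awerbuch and Kleinberg [1]. We include proofs of both.

**How the geometry enters.** Put $H_i=\max_j\langle q_i,k_j\rangle$ and define the *deficit* $\Delta_{ij}=H_i-\langle q_i,k_j\rangle$. A *rectangle* is the product of a set of keys and a set of queries. A *family* is a list of rectangles, no two of which share a pair. Its *load* is the largest number of rectangles containing one key or one query. A *$T$-family* contains every pair with $\Delta_{ij}\le T$ and only pairs with $\Delta_{ij}\le4T$.

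**Theorem 1.2 (Near-maximal pairs).** *Take at most $n$ keys and at most $n$ queries in $\mathbb Q^4$ of height $O(L)$, where $L\ge\log_2(n+2)$. For any power of two $T$ of height $O(L)$, a $T$-family of load $L^{O(1)}$ can be computed deterministically in $nL^{O(1)}$ word operations.*

We start with a huge $T$ and halve it repeatedly. Each halving multiplies the load by a constant. Between halvings we therefore compress the family, restoring a fixed bound $L^{O(1)}$ on its load. Sections 3 and 4 construct this compression.

## 2 Numerical and combinatorial interface

Keys and queries are *records*, and repeated vectors keep separate identities. Appendix A proves the following lemma by the method of [4, 6].

**Lemma 2.1 (Moment interface).** *Round all inputs towards zero to multiples of $1/D$, where $D=2^{2L+7}$, and let $H_i,\Delta_{ij}$ refer to the rounded data. Let $T$ be the least power of two with $T\ge2L+6$. Suppose*

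$$\{j:\Delta_{ij}\le T\}\subseteq A_i\subseteq\{j:\Delta_{ij}\le5T\}.\tag{2}$$

*Then $o_i$ can be computed to error $2^{-L}$ in $L^{O(1)}$ operations from $H_i$ and the moments $\sum_{j\in A_i}k_j^\alpha$ and $\sum_{j\in A_i}v_jk_j^\alpha$, for $\alpha\in\mathbb N^4$ with $|\alpha|\le30T$. These are $O(L^4)$ numbers of height $O(L^2)$.*

For the geometry we use the symmetric bilinear form

$$[x,y]=x_0y_4+x_1y_3+x_2y_2+x_3y_1+x_4y_0$$

on $\mathbb R^5$. The dimension enters through one identity:

$$a_0=a_1=b_0=b_1=0\quad\Longrightarrow\quad[a,b]=a_2b_2.\tag{3}$$

An *instance* consists of at most $n$ keys $x=(1,s,\phi,x_3,x_4)$, at most $n$ queries $y=(1,u,\psi,y_3,y_4)$, and a family. Coordinates have height $O(L)$. The pairs in the family are called *edges*. We require the *slack* $[x,y]$ to be nonnegative on all key–query pairs and at most $1$ on edges. The definition is symmetric in keys and queries.

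A vector $a$ with $a_0=1$ has *abscissa* $a_1$ and *shadow* $(a_1,a_2)$. We write $N(y)$ for the neighbours of a record $y$. Its *range* is the smallest interval containing their abscissae. Records without neighbours are discarded. Dividing $x_2,x_3,x_4,y_3,y_4$ by a positive number divides every slack by that number; we call this *rescaling*.

Let $K$ be the load of the instance. A procedure is *efficient* if it is deterministic and costs $(KL)^{O(1)}$ operations per record. A *split* is a family that contains every edge and has load $L^{O(1)}$, **independently of $K$**. Each of its rectangles, called a *part*, is an instance with the induced edges. A constant number of successive splits is again a split.

**Proposition 2.2 (Compression).** *Every instance has an efficiently computable split in which all pairs have slack $O(1)$.*

The edges are never listed individually. Appendix C implements each step on their rectangles.

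## 3 Reduction to two convex curves

We first arrange that all queries in a part have small slack at vectors with one common shadow.

**Lemma 3.1 (Common shadow).** *An instance can be split efficiently so that each part has a point $(s_0,\phi_0)$ of height $O(L)$ with these properties.*

1. *For each query $y$ of the part, some vector $a_y=(1,s_0,\phi_0,*,*)$ satisfies $[a_y,y]\le16$ and $[a_y,y']\ge0$ for all queries $y'$.*
2. *The point lies strictly above a point in the convex hull of the key shadows of the whole instance.*

**Proof.** Choose a power of two $\delta=2^{-O(L)}$ so that distinct abscissae differ by at least $2\delta$ and $\delta|\psi|\le1$ for every query.

*Localising the ranges.* For an interval $I$, let $3I$ be its closed concentric triple. Let $\mathcal I(y)$ consist of the endpoints of the range of $y$, as one-point intervals, together with the maximal half-open dyadic intervals $I$ of length at least $\delta$ for which $3I$ lies in that range. This is a Whitney decomposition. Its members are disjoint and cover the abscissae of $N(y)$. There are $O(1)$ of each length, hence $O(L)$ in all. Define $\mathcal I(x)$ likewise.

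For each pair $I,J$, form a part from the keys with $s\in I$ and $J\in\mathcal I(x)$, and the queries with $u\in J$ and $I\in\mathcal I(y)$. This is a split of load $O(L^2)$. Fix one part, and let $s_0$ be the midpoint of $I$. The sets $N(\cdot)$ continue to refer to the whole instance.

Join a leftmost and a rightmost member of $N(y)$ by a segment in $\mathbb R^5$, using the same member twice if the range is a point. Let $c_y(s)$ be the point of this segment with abscissa $s$. Let $g_y$ be the maximum of $|\phi-c_y(s)_2|$ over the neighbours of $y$ in the part. Define $c_x$ and $g_x$ symmetrically.

Partition the queries according to $g$, the value of $g_y$ rounded up to a power of two, with zero as its own class. Within each class, separate the *thin* keys, which have $gg_x\le1$, from the *thick* keys.

*A slack bound.* Let $(x,y)$ be an edge of a resulting part. Let $b\in\operatorname{conv}N(x)$ have abscissa $u'\in J$ and satisfy $|b_2-c_x(u')_2|\le g_x$. We claim

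$$0\le[c_y(s_0),b]\le8+6gg_x.\tag{4}$$

Put $z=c_y(s)-x$, so $z_0=z_1=0$ and $|z_2|\le g$. The affine function $f(t)=[z,c_x(t)]$ is at least $-1$ on $3J$. Since $[z,y]\le1$, identity (3) gives $f(u)\le1+gg_x$. Therefore

$$f(u')=2f(u)-f(2u-u')\le3+2gg_x.$$

Using (3) again gives $[z,b]\le3+3gg_x$, so $[c_y(s),b]\le4+3gg_x$. The vector $c_y(s)$ is the midpoint of $c_y(s_0)$ and $c_y(2s-s_0)$, and both pair nonnegatively with $b$. This proves (4).

*An interval for each query.* We now construct intervals $\Gamma_y$ with two properties:

- Each number in $\Gamma_y$ is the coordinate $a_2$ of a convex combination $a$ of keys with abscissa $s_0$ and $[a,y]\le14$.
- Each key has one number that lies within $O(|\Gamma_y|)$ of $\Gamma_y$ for all its neighbours $y$ in the part.

In a thin part, each key picks one neighbour $y^\circ$ in the part and offers $c_{y^\circ}(s_0)$ to all its neighbours there. Let $\Gamma_y$ be spanned by the middle coordinates of the vectors offered to $y$. The first property follows from (4). The second holds at distance zero.

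In a thick part, take the triangle spanned by the segment $c_y$ and a neighbour attaining $g_y$. Let $\Gamma_y$ be the section of its shadow at $s_0$. One endpoint is $c_y(s_0)_2$. Because the segment spans $3I$, the length is at least $3g_y/4\ge3g/8$.

For the second property, let $y,y'$ be neighbours of $x$ in the thick part, and let $b$ be a neighbour attaining $g_x$. By (3) and (4),

$$g_x\,|c_y(s_0)_2-c_{y'}(s_0)_2|=\bigl|[c_y(s_0)-c_{y'}(s_0),\,b-c_x(b_1)]\bigr|\le16+12gg_x\le28gg_x.$$

These endpoints are thus within $28g$ of one another.

*Rounding.* Write $\Gamma_y=[\gamma^-,\gamma^+]$. Let $2^j$ be the largest power of two smaller than the length of $(\gamma^-,\gamma^++\delta)$, and choose a multiple $\phi_0$ of $2^j$ in that open interval. Property 2 holds because $\phi_0>\gamma^-$. For property 1, add $(0,0,\kappa,0,1)$ to a suitable $a$, with $0\le\kappa\le\delta$. This adds $\kappa\psi+1\in[0,2]$ to each slack.

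For a fixed key and a fixed $j$, the neighbours choose only $O(1)$ values of $\phi_0$. Hence each key sees $O(L)$ values in total. Group the queries by $\phi_0$, and give each group the keys adjacent to it. ∎

Call a finite planar set a *convex chain* if each of its points lies on a nonvertical line with no point of the set below it.

**Lemma 3.2 (Convex shadows).** *An instance can be split efficiently, and each part given new coordinates, so that the part is an instance with the same induced edges in which the key shadows and the query shadows are both convex chains. Each old slack is at most a constant times the new slack.*

**Proof.** Apply Lemma 3.1 and fix a part. Put $\beta(y)=y_4+s_0y_3+\phi_0\psi$, so that

$$[x,y]=\beta(y)+(s-s_0)y_3+(\phi-\phi_0)\psi+x_3u+x_4.$$

Let $\check\beta$ be the lower convex hull function of the points $(u,\beta(y))$. The quantity $[a_y,y']$ is $\beta(y')$ plus an affine function of the abscissa of $y'$. Property 1 therefore gives $0\le\beta(y)-\check\beta(u)\le16$.

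The keys with $\phi=\phi_0$ form one class. For this class use $\tilde x=(1,s-s_0,0,x_3,x_4)$ and $\tilde y=(1,u,0,y_3,\beta(y))$. Slacks are unchanged, and both shadow sets lie on horizontal lines.

For every other key write $\phi-\phi_0=\omega w$, where $\omega$ is a signed power of two and $w\in[1,2)$. Partition these keys by $\omega$. In each of the $O(L)$ classes set

$$\tilde x=\frac1w\,(w,\;s-s_0,\;1,\;x_3,\;x_4),\qquad\tilde y=(1,\;u,\;\check\beta(u)+16,\;y_3,\;\omega\psi).$$

Then

$$[\tilde x,\tilde y]=\frac{[x,y]-\beta(y)+\check\beta(u)+16}{w},$$

which lies between $[x,y]/2$ and $[x,y]+16$. Rescaling by $17$ gives an instance whose query shadows form a convex chain.

This step also preserves convexity of the key shadows, if they already form a convex chain. Let $\ell(s,\phi)=\phi-\theta s-c$ be nonnegative on that chain and zero at a given key. Property 2 gives $\ell(s_0,\phi_0)>0$, and

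$$\frac{\ell(s,\phi)}{w}=\ell(s_0,\phi_0)\,\tilde x_2-\theta\,\tilde x_1+\omega.$$

The right side defines a lower supporting line at the key's new shadow.

Now repeat the whole step with keys and queries exchanged. It makes the second shadow set convex and keeps the first convex. ∎

## 4 Quantile marks halve the unresolved edges

Consider an instance whose shadows lie on their lower hull functions $\phi(s)$ and $\psi(u)$. Each record maintains a set of *marked* neighbours, initially a leftmost and a rightmost one. A *gap* is an open interval between consecutive marked abscissae.

For $s$ in the range of $y$, let $d_y(s)$ be the height above $\phi(s)$ of the polygonal path through the marked shadows. Define $d_x(u)$ symmetrically. Adding marks can only lower these functions. A bar denotes rounding up to a power of two, with $\bar0=0$.

A pair $(x,y)$ is *resolved* if each abscissa lies in the other record's range and $\bar d_y(s)\,\bar d_x(u)\le1$. Such a pair need not be an edge, but

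$$[x,y]\le3.\tag{5}$$

Indeed, interpolating the marks gives $a\in\operatorname{conv}N(y)$ with abscissa $s$ and $b\in\operatorname{conv}N(x)$ with abscissa $u$. By (3),

$$d_y(s)d_x(u)=[a-x,b-y]\ge[x,y]-2.$$

Let $U$ be the set of unresolved edges. In one *round*, every record marks the $R$-quantiles, by abscissa, of its neighbours in $U$. It adds at most $R$ marks, and each gap then contains at most a $1/R$ fraction of those neighbours. We show that a suitable $R=L^{O(1)}$ leaves at most $|U|/2$ edges unresolved. The objects used in this argument are not computed.

Fix a subgradient $\theta(s)$ of $\phi$, of height $O(L)$, at each key abscissa. The height of a planar point above the tangent at $x$ is

$$\Phi_x(s',\phi')=\phi'-\phi(s)-\theta(s)(s'-s).$$

Define $\Psi_y$ symmetrically. We apply these functions to vectors through their shadows.

Let $\nu_y=(0,0,1,*,*)$ be the vector with $[\nu_y,b]=\Psi_y(b)$ whenever $b_0=1$, and put

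$$F_y=\operatorname{conv}N(y)+\mathbb R_{\ge0}\,\nu_y.$$

Define $\nu_x$ and $F_x$ symmetrically. Since $[\nu_y,\nu_x]=1$, every vector of any $F_y$ pairs nonnegatively with every vector of any $F_x$. Also $[a,y]\in[0,1]$ for $a\in F_y$, and $[x,b]\in[0,1]$ for $b\in F_x$.

Call an edge $(x,y)$ *surviving* if it is unresolved after the round. Its abscissa $s$ lies in a gap $(s^-,s^+)$ of $y$, bounded by marks $x^\pm$. Put $p=\bar d_y(s)$, and let $\rho$ be the largest power of two not exceeding $\min(s-s^-,s^+-s)$. Define $p^*,\rho^*$ from the gap of $x$ containing $u$. Then $pp^*>1$. The *type* $(p,\rho,p^*,\rho^*)$ has $O(L^4)$ possible values.

With $\lambda=p/\rho$, the two secant slopes at $x$ differ by

$$\frac{\Phi_x(x^-)}{s-s^-}+\frac{\Phi_x(x^+)}{s^+-s}=d_y(s)\Bigl(\frac1{s-s^-}+\frac1{s^+-s}\Bigr)\in[\lambda/4,\,2\lambda].\tag{6}$$

For a fixed type, define the error terms

$$E_x(s',\phi')=p\Bigl(1+\frac{|s'-s|}{\rho}\Bigr),\qquad E_y^*(u',\psi')=p^*\Bigl(1+\frac{|u'-u|}{\rho^*}\Bigr).$$

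**Lemma 4.1 (Product estimate).** *Let $(x,y)$ survive, and let $a\in F_y$ and $b\in F_x$. Put $P=\Phi_x(a)$, $Q=\Psi_y(b)$, $E=E_x(a)$ and $E^*=E_y^*(b)$. Then*

$$PQ-8EQ-8PE^*-113EE^*\le[a,b]\le(P+3E)(Q+3E^*).$$

**Proof.** By (6), the segments $xx^\pm$ contain points with abscissae $s\pm\rho$ and $0\le\Phi_x\le2p$. Let $a^\circ$ be one of these two points, on the side of $x$ opposite to $a$, and put $\kappa=|a_1-s|/\rho$. The vector

$$\tilde a=a+\kappa a^\circ-(1+\kappa)x$$

has $\tilde a_0=\tilde a_1=0$ and $P\le\tilde a_2\le P+2E$. Define $b^\circ,\kappa^*,\tilde b$ symmetrically.

Expand $[\tilde a,\tilde b]=\tilde a_2\tilde b_2$. Every pairing involving $x$ or $y$ lies in $[0,1]$, and $(1+\kappa)(1+\kappa^*)\le EE^*$ because $pp^*>1$. Hence

$$\Sigma=[a,b]+\kappa[a^\circ,b]+\kappa^*[a,b^\circ]+\kappa\kappa^*[a^\circ,b^\circ]$$

satisfies

$$PQ-EE^*\le\Sigma\le(P+2E)(Q+2E^*)+2EE^*.$$

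All four terms of $\Sigma$ are nonnegative, which proves the upper bound.

Apply that upper bound to the last three terms, using $\Phi_x(a^\circ)+3E_x(a^\circ)\le8p$ and $\kappa p\le E$, together with their symmetric versions. The three terms are at most $8E(Q+3E^*)$, $8E^*(P+3E)$ and $64EE^*$. Subtracting them from $\Sigma$ gives the lower bound. ∎

Fix $\varepsilon=1/50$. A rooted binary tree with distinct real leaves is *separated* if, at every internal node, the leaf sets of both children have diameter at most $\varepsilon$ times their distance.

**Lemma 4.2 (Separated trees).** *For an absolute constant $c$, any $m$ distinct reals contain the leaves of a separated tree with at least $m^{1/c}$ leaves.*

The proof is in Appendix B. A *good tree at $y$* has as leaves surviving edges at $y$ of one type, which we identify with their keys. Their slopes $\theta$ must form a separated tree, and any two distinct leaves must satisfy

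$$E_x(x')\le\varepsilon\,\Phi_x(x').\tag{7}$$

Good trees at keys are defined symmetrically.

**Lemma 4.3 (Finding good trees).** *If a set of surviving edges at $y$ has one type and meets $m$ gaps, it contains a good tree with $\Omega((m/L)^{1/c})$ leaves.*

**Proof.** Choose one edge in each of these gaps and keep every second one. Consecutive kept keys have an entire chosen gap between them. Their abscissae differ by at least $\rho$, and by (6) their slopes differ by at least $\lambda/4$.

Draw an arc $x\to x'$ if $\Phi_x(x')<2\lambda|s'-s|/\varepsilon$. When there is no such arc, (7) holds.

Suppose $x^1\to x'$, and $x^2$ is a kept key with $s^1<s^2<s'$ and $\theta(s^2)-\theta(s^1)\ge4\lambda/\varepsilon$. Convexity gives $\Phi_{x^1}(x')\ge4\lambda(s'-s^2)/\varepsilon$, so $s'-s^1>2(s'-s^2)$. Thus, among the in-neighbours to the left of $x'$, the distance to $x'$ doubles every $16/\varepsilon$ steps. The same holds on the right.

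All these distances have height $O(L)$, so every in-degree is $O(L)$. By Turán's theorem there is an independent set of size $\Omega(m/L)$. Apply Lemma 4.2 to its slopes. ∎

The *branches* of a leaf are the leaf sets of the subtrees hanging off its path to the root.

**Lemma 4.4 (Test points).** *Each key $x$ has a set $Z_x$ of $O(L^2)$ planar points, independent of any query, with the following property. Let $x$ be a leaf of a good tree at $y$, and let $S$ be one of its branches. Then some $\xi\in Z_x$ lies in the shadow of $F_y$, has $P=\Phi_x(\xi)>0$, and satisfies*

$$E_x(\xi)\le\varepsilon P,\qquad E_{x'}(\xi)\le\varepsilon P,\qquad\Phi_{x'}(\xi)\le2\varepsilon P\qquad(x'\in S).$$

**Proof.** Classify all keys $x'$ with $\Phi_x(x')>0$ by their side of $x$ and by the two integers

$$\lfloor\log_{1+\varepsilon}\Phi_x(x')\rfloor,\qquad\lfloor\log_{1+\varepsilon}|\theta(s')-\theta(s)|\rfloor.$$

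There are $O(L^2)$ classes. In each, take a key $x^\circ$ with abscissa nearest to $s$. Raise its shadow by $\varepsilon\Phi_x(x^\circ)$ and put the resulting point in $Z_x$.

Separation puts $S$ on one side of $x$, say the right. Let $x''$ be its rightmost leaf, and take $x^\circ$ and $\xi$ from the class of $x''$. Then

$$P=(1+\varepsilon)\Phi_x(x^\circ)\ge\Phi_x(x''),\qquad s<s^\circ\le s''.$$

So $\xi$ is on or above the shadow of the segment $xx''$, and hence lies in the shadow of $F_y$. Both error terms are at most $E_x(x'')$, which is at most $\varepsilon P$ by (7).

Put $\Theta=\theta(s'')-\theta(s)$ and take $x'\in S$. Separation and the definition of the classes place both $\theta(s')-\theta(s)$ and $\theta(s^\circ)-\theta(s)$ in $[\Theta/(1+\varepsilon),\Theta]$. Along the curve between $s'$ and $s^\circ$, the function $\Phi_x$ stays in $[0,P]$ and has slope at least $\Theta/(1+\varepsilon)$. Therefore

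$$\Phi_{x'}(x^\circ)\le|\theta(s')-\theta(s^\circ)|\,|s'-s^\circ|\le\frac{\varepsilon\Theta}{1+\varepsilon}\cdot\frac{(1+\varepsilon)P}{\Theta}=\varepsilon P.$$

Raising the shadow adds at most another $\varepsilon P$. ∎

Define the sets $Z_y$ symmetrically.

**Lemma 4.5 (Halving).** *For a suitable $R=L^{O(1)}$, at most $|U|/2$ edges survive a round.*

**Proof.** Put $m_0=CL^4$ for a large constant $C$. By Lemma 4.3, some $m_1=L^{O(1)}$ gaps suffice for a good tree with at least $m_0$ leaves.

At each record and for each type, extract disjoint trees of at least this size until the remaining edges meet fewer than $m_1$ gaps. The number of surviving edges left outside a tree at one of their two ends is $O(L^4m_1/R)\,|U|$. Choose $R$ to make this at most $|U|/4$.

*Few leaves are lonely.* Consider a tree with $m$ leaves, and write $|v|$ for the number of leaves below a node $v$. When the path to a leaf steps from $v$ to its child $v'$, give the branch left behind weight $\log_2(|v|/|v'|)$. The branch weights of every leaf sum to $\log_2m$.

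For a nonempty leaf set $W$ and $x\in W$, let $\operatorname{miss}(x)$ be the total weight of the branches of $x$ that avoid $W$. We have the Kraft-type identity

$$\sum_{x\in W}2^{\operatorname{miss}(x)}=m.$$

It follows by induction over the subtrees meeting $W$. If both children of $v$ meet $W$, their sums add. If only $v'$ does, its sum $|v'|$ is multiplied by $|v|/|v'|$.

Call $x\in W$ *lonely* if $\operatorname{miss}(x)\ge\frac12\log_2m$. The identity allows at most $\sqrt m$ lonely leaves. In a tree at $y$, apply this to the sets

$$W_\eta=\{\text{leaves }x:\ \eta\text{ lies in the shadow of }F_x\},\qquad\eta\in Z_y.$$

Do the same in the trees at keys. The number of edges that are lonely for any of these sets is $O(L^2/\sqrt{m_0})\,|U|$. This is at most $|U|/4$ when $C$ is large.

*No other edge survives.* Suppose $(x,y)$ belongs to a tree at each end and is never lonely. Independently choose one of its branches $S$ in the tree at $y$ and one of its branches $S^*$ in the tree at $x$, with probabilities proportional to weight. Lemma 4.4 assigns a point $\xi\in Z_x$ to $S$ and a point $\eta\in Z_y$ to $S^*$.

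For each choice of $S^*$ we have $x\in W_\eta$, so $S$ avoids $W_\eta$ with probability less than $1/2$. The symmetric event also has probability less than $1/2$. Fix a choice for which neither occurs.

We obtain $x'\in S$ and $y'\in S^*$, vectors $a\in F_y$ and $a'\in F_{y'}$ with shadow $\xi$, and vectors $b\in F_x$ and $b'\in F_{x'}$ with shadow $\eta$. Identity (3) gives $[a-a',b-b']=0$. Since $[a',b']\ge0$,

$$[a,b]\le[a,b']+[a',b].\tag{8}$$

Put $P=\Phi_x(\xi)$ and $Q=\Psi_y(\eta)$. The edges $(x,y)$, $(x',y)$ and $(x,y')$ survive and have the same type. Apply Lemma 4.1 at these three edges to the three terms of (8), and insert the bounds of Lemma 4.4:

$$(1-16\varepsilon-113\varepsilon^2)\,PQ\le10\varepsilon(1+3\varepsilon)\,PQ.$$

The left coefficient exceeds $0.63$ and the right is below $0.22$. As $PQ>0$, this is a contradiction. ∎

**Proof of Proposition 2.2.** Apply Lemma 3.2. Each part has at most $n^2$ edges, so Lemma 4.5 resolves all of them in $O(L)$ rounds. Each record then has $O(RL)$ marks. Appendix C implements the rounds efficiently and writes the resolved pairs as a family of load $L^{O(1)}$, independently of $K$. By (5) and Lemma 3.2, these pairs have slack $O(1)$ in the original coordinates. ∎

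## 5 The algorithm and its proof

**Proof of Theorem 1.2.** Write the fourth query coordinate as $q_{i4}=\omega w_i$, where $w_i\in[1,2)$ and $\omega$ is zero or a signed power of two. Take $w_i=1$ when $\omega=0$. We treat the $O(L)$ classes of $\omega$ separately.

For a sufficiently large power of two $t=2^{O(L)}$, the rectangle of all pairs is a $t$-family. It remains to turn a $t$-family into a $(t/2)$-family.

*Compression.* Let $h_i$ be $4t$ plus the score of any key paired with $q_i$ in the current family. Then $H_i\le h_i\le H_i+4t$. Put

$$x=(1,k_{j1},k_{j2},k_{j3},-\omega k_{j4}),\qquad y=\frac1{w_i}(w_i,-q_{i3},-q_{i2},-q_{i1},h_i).$$

Their slack is $(h_i-\langle q_i,k_j\rangle)/w_i$. Rescaling by $8t$ gives an instance whose edges are the pairs of the current family. Proposition 2.2 returns a family of load $L^{O(1)}$ that contains these pairs and on which

$$0\le h_i-\langle q_i,k_j\rangle\le C't\tag{9}$$

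for an absolute constant $C'$.

*Refinement.* In each rectangle, choose from the vectors $(1,k_j)$ a basis of their span in which all of them have coefficients in $[-2,2]$. To find it, start from any basis and exchange a basis vector whenever a coefficient exceeds $2$ in magnitude. Each exchange more than doubles the magnitude of a fixed nonzero maximal minor. The height bound therefore permits only $O(L)$ exchanges.

Group the keys of the rectangle by a grid of side $1/(10C')$ on their coefficient vectors. There are $O(1)$ groups. Applying (9) to the at most five basis keys shows that each query of the rectangle has scores varying by at most $t/2$ within a group.

Choose a representative key in every group. Let $m_i$ be the largest score of $q_i$ at a representative of any of its rectangles. A maximising key is present, so $H_i-t/2\le m_i\le H_i$. Keep $q_i$ with a group exactly when the representative has score at least $m_i-t$.

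Every pair of deficit at most $t/2$ is kept, and every kept pair has deficit at most $2t$. We have a $(t/2)$-family whose load is bounded by a fixed polynomial in $L$, whatever the previous load was.

After $O(L)$ iterations we reach $T$. Every iteration starts again from the original vectors, so heights do not accumulate. Each costs $nL^{O(1)}$ operations. ∎

**Proof of Theorem 1.1.** Round the input as in Lemma 2.1. All scores become multiples of $D^{-2}$. Theorem 1.2 with parameter $D^{-2}/8$ then returns exactly the maximising pairs, and so gives every $H_i$.

Run it again with the parameter $T$ of Lemma 2.1. Sum the moments over the keys of each rectangle, and let each query add the sums of its rectangles. Disjointness makes these the exact moments of a set satisfying (2). The load bound gives total cost $nL^{O(1)}$, and Lemma 2.1 gives the outputs.

For a causal mask, decompose each prefix $\{1,\dots,i\}$ into dyadic blocks according to the binary expansion of $i$. A block of size $b$ is used by at most $b$ queries. Run the procedure on each block with those queries; the block sizes sum to $O(n\log n)$.

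The largest block maximum of a query is its masked maximum $H_i$. Add the moments from the blocks whose maxima are at least $H_i-T$. Every key of the prefix with deficit at most $T$ is included, and every included key has deficit at most $5T$. Lemma 2.1 applies to the prefix. ∎

## 6 Scope and remaining questions

Identity (3) has a single product on its right side. This is what lets the problem be reduced to two planar curves, and it fails in the next dimension.

There is also a known obstacle in five dimensions. For a point $(a,b)$, the square of a line's equation is affine in $(a^2,ab,b^2,a,b)$. Planar point–line incidence detection, or Hopcroft's problem, therefore reduces to five-dimensional inner-product maximisation; compare Erickson [3]. Huang and Chen [5, Theorem 1.2] reduce batch maximisation over polynomially bounded integers to attention in the same dimension. Thus $\alpha(5)<4/3$ would give an exponent below $4/3$ for Hopcroft's problem on integer inputs within the corresponding coordinate bounds.

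The exponent of $L$ is large, and we make no claim of practical speed. The algorithm receives all queries in advance, also in the causal case. We do not obtain polylogarithmic time per token for online input, or an arithmetic operation count independent of the bit length.

## A Rounding and reconstruction

**Proof of Lemma 2.1.** Rounding changes each score by at most $8\cdot2^L/D$. The derivative of an output in a score direction $z$ is the covariance of $z$ and $v$ under the softmax weights. Its magnitude is at most $2\|z\|_\infty$. Including the rounded values, each output therefore changes by at most $17\cdot2^L/D<2^{-L}/4$.

Let $P_r$ be the Taylor polynomial of the exponential of degree $r=30T$. On $[-5T,0]$ its error is at most

$$\frac{(5T)^{r+1}}{(r+1)!}\le\Bigl(\frac{5eT}{r+1}\Bigr)^{r+1}\le2^{-T}.$$

Replace the weight $e^{-\Delta_{ij}}$ by $P_r(-\Delta_{ij})$ for $j\in A_i$, and by zero otherwise. Each weight changes by at most $2^{-T}$. The shifted numerator and denominator each change by at most $\zeta=n2^{-T}\le2^{-L-6}$.

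The true shifted denominator is at least one and bounds the magnitude of the numerator. The ratio therefore changes by at most $2\zeta/(1-\zeta)<2^{-L}/4$.

Expanding $P_r(\langle q_i,k\rangle-H_i)$ in the coordinates of $k$ expresses both new sums as linear combinations of the moments. The moments have denominators dividing $D^{r+1}$, and the coefficients have denominators dividing $r!\,D^{2r}$. All magnitudes are $2^{O(L^2)}$. Evaluate both sums exactly and round their ratio to a multiple of $2^{-L-2}$. ∎

## B Separated trees on the line

**Proof of Lemma 4.2.** Let $\mu(S)$ be the largest number of leaves of a separated tree in $S$. We prove $|S|\le\mu(S)^c$ by induction on $t=\mu(S)$. Any two distinct points form a separated tree, so the claim holds for $t\le1$.

Let $t\ge2$. Choose a shortest closed interval $I$ with $\mu(S\cap I)>t/2$. Its length $r$ is positive. Translate its centre to zero, and put $B=4/\varepsilon$ and $\gamma=1+\varepsilon/2$.

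The interval $[-Br,Br]$ is covered by $O(1)$ closed intervals shorter than $I$. Each has $\mu\le t/2$, so by induction it contains at most $(t/2)^c$ points.

Cover the rest of the positive axis by $I_k=(Br\gamma^k,Br\gamma^{k+1}]$ for $k\ge0$. Choose a constant $k_0$ with $\gamma^{k_0-1}\ge B$, and fix a residue class modulo $k_0$.

Start from a largest separated tree in $I$. For increasing $k$ in the residue class, join the current tree to a largest separated tree in $I_k$ under a new root, skipping empty intervals. If $I_k$ has left endpoint $\ell$, the earlier leaves lie in $[-\ell/B,\ell/B]$. The two leaf sets then have diameters at most $\varepsilon\ell/2$ and distance at least $\ell/2$. The joined tree is therefore separated.

It follows that $\sum_k\mu(S\cap I_k)<t/2$ over the residue class. By induction and superadditivity of $x\mapsto x^c$, the class contains at most $(t/2)^c$ points. The negative axis is symmetric.

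Altogether $|S|\le C_0(t/2)^c$, where $C_0$ depends only on $\varepsilon$. Choose $c\ge1$ with $2^c\ge C_0$. ∎

## C Working with implicit edge sets

**Induced edges.** To intersect two families, let every record list the pairs consisting of one of its rectangles from each family. Sort these lists together and delete rectangles with an empty side. The result is a family whose load is at most the product of the two loads. This computes the induced edges of all parts of a split.

**Neighbourhood operations.** A neighbourhood is a disjoint union of at most $K$ rectangle sides. Store each side sorted by abscissa, together with the planar convex hull of its shadows. Searches in these structures give the extreme abscissae, the largest vertical deviation from a line, and the number of neighbours below a given abscissa. Each costs $KL^{O(1)}$ operations. Binary search on the counts gives quantiles.

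For the offers in Lemma 3.1, store the least and greatest offered middle coordinate on each key side. For its final grouping, store the distinct values of $\phi_0$ on each query side. There are $O(L)$ of these, because the queries of one side share a neighbour. Each key merges its at most $K$ lists.

**Resolved and unresolved pairs.** Build balanced binary trees on the distinct key abscissae and on the distinct query abscissae. Call their nodes *canonical intervals*.

On each gap, $d_y$ is concave. Its positive values at key abscissae have height $O(L)$. Hence $\bar d_y$ is constant on $O(L)$ runs per gap, and binary search finds these runs. Each marked abscissa is a further run with label zero. Every run is a disjoint union of $O(L)$ canonical intervals.

With $O(RL)$ marks, each query thus partitions the key abscissae in its range into $L^{O(1)}$ labelled canonical intervals $(I,p)$. Each key similarly obtains pairs $(J,p^*)$.

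For each $(I,p,J,p^*)$, take the rectangle formed by

- the keys with abscissa in $I$ that own $(J,p^*)$, and
- the queries with abscissa in $J$ that own $(I,p)$.

These rectangles partition the pairs whose abscissae lie in each other's ranges. A record lies in $O(L)$ canonical intervals, and there are $O(L)$ possible labels. The load is therefore $L^{O(1)}$, independently of $K$.

The rectangles with $pp^*\le1$ contain exactly the resolved pairs. Intersecting the others with the edge family represents $U$ with load $KL^{O(1)}$. The neighbourhood operations then supply the next round's quantiles.

**Heights.** Every coordinate constructed in Section 3 is a rational expression of constant size in earlier coordinates and dyadic numbers of height $O(L)$. In particular, a value of $\check\beta$ uses only two hull vertices. A compression performs the projective step twice, so all coordinates retain height $O(L)$. Marks are existing records and create no new coordinates. All comparisons are exact, and no general-position assumption is needed.
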